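\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\sample}{\mathcal{S}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}

\title{Pandora's Box with Correlations:\\ A Short Proof via Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Pandora's Box with correlations, an algorithm pays to look inside boxes
whose costs come from an arbitrary joint distribution, and must then select one
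of the boxes it has seen. Chawla, Gergatsouli, Teng, Tzamos and Zhang showed
that polynomial time and polynomially many samples suffice to come within a
factor $9.22$ of the best \emph{partially adaptive} strategy, that is, the best
strategy with a fixed probing order.

We give a short, elementary proof of this theorem. The probing order is found
by moving one box at a time, and the stopping rule is the break-even rule of ski
rental. The analysis is a single inequality that holds in every scenario, and
its only outside ingredient is Hoeffding's inequality. The proof yields the
optimal factor $4$, which Bansal, Huang and Zhu first reached by rounding a
convex program. It also extends to boxes with different probing times.
\end{abstract}

\section{Introduction}\label{sec:intro}

When information about the available options is costly, a decision maker has to
choose both what to examine and when to stop looking. Weitzman's Pandora's Box
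problem~\cite{Wei79} is the basic model of this trade-off. In its minimization
form there are $n$ boxes with random costs. Probing a box takes one unit of time
and reveals its cost, and we pay the time spent plus the smallest cost found.
For independent costs, Weitzman's index rule is optimal.

Chawla, Gergatsouli, Teng, Tzamos and Zhang~\cite{CGT20} initiated the study of
correlated costs, with the distribution accessible only through samples. They
observed that unrestricted strategies cannot be learned in this setting. As a
benchmark they proposed partially adaptive (PA) strategies, which commit to a
probing order but may use any rule to stop. Their main theorem
\cite[Theorem~5.2]{CGT20} says that a PA strategy costing at most $9.22$ times
the best PA strategy can be found with polynomial time and sample complexity.

{\bf We show that this theorem, with $9.22$ replaced by $4$, follows from one
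exchange argument for local search.} The factor $4$ is not new: it is due to
Bansal, Huang and Zhu~\cite{BHZ25}, and any smaller constant is NP-hard to
achieve already for costs in $\{0,\infty\}$~\cite{FLT04}. Our contribution is
the proof, which is given in full in Sections~\ref{sec:stop-learn}
and~\ref{sec:main}.

\subsection{Results and Techniques}

Our main result, Theorem~\ref{thm:main}, computes from polynomially many samples
a deterministic PA strategy that is $4$-competitive with high probability. As
in~\cite{CGT20}, the costs may be unbounded, the distribution may have arbitrary
support, and the benchmark may even be told the best time to stop.

\paragraph{Deciding when to stop.}
Fix a probing order and a realization of the costs. Suppose that in hindsight
the best box to stop at has position $a$ and cost $v$, for a total of $a+v$.
The break-even rule keeps probing until it can be sure of this, and so pays at
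most $a+2v$.

\paragraph{Finding the order.}
We run local search on the expected hindsight cost. To compare the resulting
order with an optimal one, we try moving the $j$-th box of the optimal order to
position $2j-1$, and also to position $2j$. This gives $2n$ separate moves.
Suppose that under the optimal order the best box has position $b$ and cost $w$.
The two moves of that box together save at least $2(a+v)-4b-2w$. At most $a$ of
the moves delay our own best box, each by one step. The total saving is
therefore at least
\[
  (a+2v)-(4b+2w).
\]
At a local optimum no move saves anything in expectation, so
$\E[a+2v]\le 4\,\E[b+w]$. Thus local optimality bounds precisely the quantity
that the break-even rule pays, and no further factor is lost by having to stop
online. This is the observation on which the paper rests.

\paragraph{Learning from data.}
The stopping rule has no parameters, so only an order has to be learned. A union
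bound over the $n!$ orders takes care of this, as in~\cite{CGT20}.

\paragraph{An extension.}
In Section~\ref{sec:general} the same argument gives a factor $4+\e$ when boxes
have different probing times. We do not revisit the results of~\cite{CGT20} on
selecting several boxes, or its lower bounds.

\begin{table}[H]
\centering\small
\begin{tabular}{|l|c|p{5.1cm}|p{3.6cm}|}
\hline
 & Factor & Probing order and analysis & Stopping rule\\ \hline
\cite{CGT20} & $9.22$ & LP, filtering and time dilation, greedy bound for
 min-sum set cover & randomized ski rental with changing prices\\ \hline
\cite{GT23} & $4.428$ & greedy, comparison of three histograms & learned
 reservation values\\ \hline
\cite{BHZ25} & $4$ & convex program, Poisson rounding & balanced stopping\\ \hline
This paper & $4$ & local search, one inequality & break-even\\ \hline
\end{tabular}
\caption{Proofs of a constant factor against the best PA strategy. The first
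three lose an additional $\e$ when working from samples.}
\end{table}

\subsection{Related Work}

Several other proofs of a constant factor are known. Gergatsouli and
Tzamos~\cite{GT22} obtain $9.22$ by rounding the LP directly, and Chawla,
Gergatsouli, McMahan and Tzamos~\cite{CGMT23} obtain a constant through a chain
of reductions. The simplest earlier proof that we know of is the
$5.828$ bound of Gergatsouli and Tzamos~\cite{GT23} for a version of Weitzman's
rule, which they refine to $4.428$. It amortizes the algorithm's cost through
reservation values, splits the surviving scenarios at two quantiles, and
compares three histograms using four tuned parameters. A further argument is
then needed to cap and learn the real-valued thresholds. None of these steps
occurs in our proof.

Each of our ingredients has appeared before. The scenario-aware cost and the
sampling argument come from~\cite{CGT20}. The stopping rule goes back to
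deterministic ski rental~\cite{KMRS88}. In the present setting it is, up to
rounding, the \emph{Delayed Activation} rule of~\cite[Section~3.4]{BHZ25}, where
the bound $a+2v$ is also noted. Combined with the rounding used there, a
randomized version of that rule gives $4.075$, and a different rule is used to
reach $4$.

For costs in $\{0,\infty\}$ the problem is min-sum set cover, for which Feige,
Lov\'asz and Tetali~\cite{FLT04} analyzed the greedy algorithm. Munagala, Babu,
Motwani and Widom~\cite{MBMW05} proved by LP duality that local search, with the
moves we use, is also a $4$-approximation in that case. Hellerstein, Lidbetter
and Witter~\cite{HLW22} extended their analysis to a class of submodular
functions. Slowing the benchmark down by a factor of two is a familiar device in
this literature, and appears for example in the rounding of~\cite{BHZ25}. In the
covering problems there is no stopping decision to make. What we believe to be
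new is Lemma~\ref{lem:exchange}, which shows that with general costs the same
moves also pay for that decision.

\section{Model}\label{sec:model}

We follow the model of~\cite{CGT20}. There are $n$ boxes, and a scenario $s$ is
drawn from an unknown distribution $\dist$. In scenario $s$, box $i$ has cost
$c_{is}\in[0,\infty]$. A strategy probes boxes one at a time and sees their
costs. If it stops after probing a nonempty set $\mathcal{P}$, it pays
$|\mathcal{P}|+\min_{i\in\mathcal{P}}c_{is}$. To design a strategy we may draw
independent samples from $\dist$, each of which is a full vector of costs.

Let $\mu_s=\min_i c_{is}$. If $\E[\mu_s]=\infty$, every strategy has infinite
expected cost and there is nothing to prove. We therefore assume
$\E[\mu_s]<\infty$ and discard the null set of scenarios with $\mu_s=\infty$.

\begin{definition}[PA strategies and scenario-aware cost]
An \emph{order} is a permutation $\sigma$ of the boxes, with $\sigma(t)$ the box
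in position $t$. A \emph{partially adaptive (PA)} strategy chooses an order
before seeing any costs, probes in that order, and uses its observations only to
decide when to stop. The \emph{scenario-aware cost} of $\sigma$ in scenario $s$
is
\[
  \cost_s(\sigma)=\min_{t\in[n]}\,\{t+c_{\sigma(t)s}\}.
\]
The \emph{best box} of $\sigma$ in scenario $s$ is the earliest box that attains
this minimum.
\end{definition}

We write $\cost_\dist(\sigma)$ for the expectation of $\cost_s(\sigma)$ under
$\dist$, and $\cost_\sample(\sigma)$ for its average over a sample $\sample$.
Our benchmark is
\[
  \opt=\min_\pi\,\cost_\dist(\pi).
\]
However it stops, a strategy that probes in order $\pi$ pays at least
$\cost_s(\pi)$ in scenario $s$. Hence every PA strategy, randomized or not, has
expected cost at least $\opt$. We also record that for every $\sigma$ and $s$,
\begin{equation}\label{eq:range}
  1\le \cost_s(\sigma)-\mu_s\le n .
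\end{equation}

\section{Stopping and learning for a fixed order}\label{sec:stop-learn}

This section contains two simple facts about the scenario-aware cost. The first
turns an order into a PA strategy, and the second lets us compare orders using
samples.

\subsection{The break-even rule}

The \emph{break-even strategy} for $\sigma$ probes $\sigma(1)$. Then, for
$t=2,\dots,n$, it probes $\sigma(t)$ if
\begin{equation}\label{eq:rule}
  t<\min_{u<t}\,\{u+c_{\sigma(u)s}\},
\end{equation}
and stops otherwise. The test involves only costs that have already been seen,
so this is a PA strategy. Let $\alg_s(\sigma)$ be what it pays in scenario $s$,
and let $\alg(\sigma)=\E_{s\sim\dist}[\alg_s(\sigma)]$.

\begin{lemma}\label{lem:stop}
If the best box of $\sigma$ in scenario $s$ has position $a$ and cost $v$, then
$\alg_s(\sigma)\le a+2v$.
\end{lemma}

\begin{proof}
For $t\le a$ the right side of~\eqref{eq:rule} is greater than $a+v\ge t$, so
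the strategy reaches position $a$. For $t>a$ the right side equals $a+v$. The
strategy thus makes at most $a+v$ probes and selects a cost of at most $v$.
\end{proof}

\subsection{Comparing orders using samples}

Since $\mu_s$ may be heavy-tailed, a small sample need not estimate
$\cost_\dist(\sigma)$ well. We only need differences between orders, and in
these $\mu_s$ cancels.

\begin{lemma}\label{lem:learn}
Let $\delta\in(0,1)$, and let $\sample$ consist of
$m=\lceil 32n^4\ln(2\cdot n!/\delta)\rceil$ independent samples from $\dist$.
With probability at least $1-\delta$, all orders $\sigma,\sigma'$ satisfy
\[
  \cost_\dist(\sigma)-\cost_\dist(\sigma')\le
  \cost_\sample(\sigma)-\cost_\sample(\sigma')+\frac1{4n}.
\]
\end{lemma}

\begin{proof}
By Hoeffding's inequality~\cite{Hoe63}, the average of $m$ i.i.d.\ variables
in $[0,n]$ differs from its mean by more than $\eta$ with probability at most
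$2\exp(-2m\eta^2/n^2)$. For $\eta=1/(8n)$ this is at most $\delta/n!$.
By~\eqref{eq:range} and a union bound, with probability at least $1-\delta$ the
sample average of $\cost_s(\sigma)-\mu_s$ is within $1/(8n)$ of its mean for
every order $\sigma$. Now subtract the estimates for $\sigma$ and $\sigma'$.
\end{proof}

\section{Competing with partially adaptive strategies}\label{sec:main}

We now choose the order. For a box $i$ and an integer $t\ge1$, define the order
$\sigma^{i\to t}$ as follows. If the position of $i$ in $\sigma$ is greater than
$t$, remove $i$ and reinsert it in position $t$. Otherwise, and in particular
whenever $t\ge n$, leave $\sigma$ unchanged. We call these orders the
\emph{neighbors} of $\sigma$; there are at most $n^2$ of them. In
$\sigma^{i\to t}$, box $i$ has position at most $t$, the boxes in positions
before $t$ stay in place, and no box is delayed by more than one step.

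\medskip
\begin{algorithm}[H]
\caption{Local search with break-even stopping}\label{alg:ls}
\KwData{A sample $\sample$ of size $m$ as in Lemma~\ref{lem:learn}}
Let $\sigma$ be any order.\\
\While{some neighbor $\sigma'$ of $\sigma$ has
  $\cost_\sample(\sigma)-\cost_\sample(\sigma')>\frac1{4n}$}{
  $\sigma:=\sigma'$
}
Return the break-even strategy for $\sigma$.
\end{algorithm}
\medskip

The key lemma bounds the cost of the break-even strategy by the cost of any
other order and the savings offered by $2n$ neighbors.

\begin{lemma}\label{lem:exchange}
Let $\sigma$ and $\pi$ be orders, and let
$\sigma_t=\sigma^{\pi(\lceil t/2\rceil)\to t}$ for $t=1,\dots,2n$. In every
scenario $s$,
\[
  \alg_s(\sigma)\le 4\cost_s(\pi)-1+
  \sum_{t=1}^{2n}\bigl(\cost_s(\sigma)-\cost_s(\sigma_t)\bigr).
\]
\end{lemma}

Together with Lemma~\ref{lem:learn}, it gives the main theorem.

\begin{theorem}\label{thm:main}
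For every $\dist$ and $\delta\in(0,1)$, Algorithm~\ref{alg:ls} uses
$\mathrm{poly}(n,\log(1/\delta))$ samples and arithmetic operations. With
probability at least $1-\delta$, the PA strategy it returns has expected cost at
most $4\,\opt$, and so is $4$-competitive against the optimal PA strategy.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
In scenario $s$, let the best box of $\sigma$ have position $a$ and cost $v$,
and let the best box of $\pi$ have position $b$ and cost $w$. Put
$\Delta_t=\cost_s(\sigma)-\cost_s(\sigma_t)$. We have two lower bounds on these
savings.
\begin{itemize}
\item In $\sigma_t$, box $\sigma(a)$ is delayed by at most one step, and only if
$t\le a$. Hence $\Delta_t\ge-\one[t\le a]$ for all $t$.
\item For $t\in\{2b-1,2b\}$, box $\pi(b)$ has position at most $t$ in
$\sigma_t$. Hence $\Delta_t\ge (a+v)-(t+w)$.
\end{itemize}
Use the second bound for $t\in\{2b-1,2b\}$ and the first for all other $t$:
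\[
  \sum_{t=1}^{2n}\Delta_t\ \ge\ 2(a+v)-(4b-1)-2w-a\ =\ (a+2v)-(4b+2w)+1 .
\]
Finally, $a+2v\ge\alg_s(\sigma)$ by Lemma~\ref{lem:stop}, and
$4b+2w\le4\cost_s(\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:range}, the values $\cost_\sample(\sigma)$ all lie in an interval
of length $n-1$. The algorithm therefore makes fewer than $4n^2$ moves. Each
search for a move evaluates at most $n^2$ neighbors, using $O(nm)$ operations
for each.

Let $\sigma$ be the final order, and suppose that the event of
Lemma~\ref{lem:learn} holds. Then every neighbor $\sigma'$ of $\sigma$ satisfies
$\cost_\dist(\sigma)-\cost_\dist(\sigma')\le\frac1{4n}+\frac1{4n}=\frac1{2n}$.
Apply Lemma~\ref{lem:exchange} with an order $\pi$ that attains $\opt$. The
neighbors $\sigma_t$ do not depend on $s$, so taking expectations over
$s\sim\dist$ gives
\[
  \alg(\sigma)\le 4\,\opt-1+2n\cdot\frac1{2n}=4\,\opt. \qedhere
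\]
\end{proof}

The guarantee can also be stated in expectation over the sample. By
Lemma~\ref{lem:stop} and~\eqref{eq:range}, every order $\sigma$ has
$\alg(\sigma)\le2(n+\E[\mu_s])\le 2n\,\opt$. Choosing $\delta=\e/(2n)$ thus
gives an overall expected cost of at most $(4+\e)\opt$.

\section{Extension to general probing times}\label{sec:general}

This section is not needed for the main theorem. As
in~\cite[Section~7]{CGT20}, suppose that probing box $i$ takes a known time
$p_i\in[1,P]$. Let $F^\sigma_i$ be the \emph{finishing time} of box $i$ under
$\sigma$, that is, the total probing time of $i$ and the boxes before it. We now
set $\cost_s(\sigma)=\min_i\{F^\sigma_i+c_{is}\}$, and define best boxes and
$\opt$ as before. The break-even strategy probes the next box $j$ if
$F^\sigma_j<F^\sigma_i+c_{is}$ for all earlier boxes $i$, and stops otherwise.
If the best box has finishing time $a$ and cost $v$, the strategy reaches that
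box and stops by time $a+v$, exactly as in Lemma~\ref{lem:stop}. So it still
pays at most $a+2v$.

\begin{lemma}\label{lem:general}
Let $\gamma\ge 0$. If $\cost_\dist(\sigma)-\cost_\dist(\sigma')\le\gamma$ for
every neighbor $\sigma'$ of $\sigma$, then $\alg(\sigma)\le4\,\opt+2n\gamma$.
\end{lemma}

\begin{theorem}\label{thm:general}
Let $\e,\delta\in(0,1)$. From $O(Pn^3\e^{-2}\log(2\cdot n!/\delta))$ samples,
and with $\mathrm{poly}(n,P,1/\e,\log(1/\delta))$ arithmetic operations, one can
find a PA strategy whose expected cost is at most $(4+\e)\opt$ with probability
at least $1-\delta$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
For a box $i$ and a real $t\ge0$, define a neighbor $\sigma_{i,t}$ of $\sigma$
as follows. If $F^\sigma_i>t$, move $i$ to just after the (possibly empty)
prefix of boxes that finish by time $t$. Otherwise leave $\sigma$ unchanged. In
$\sigma_{i,t}$, box $i$ finishes by time $t+p_i$, the prefix stays in place, and
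no box is delayed by more than $p_i$.

Let $\pi$ attain $\opt$, and fix a scenario $s$. Let the best box of $\sigma$
have finishing time $a$ and cost $v$, and let the best box $j$ of $\pi$ have
finishing time $b$ and cost $w$. The savings
$\Delta_i(t)=\cost_s(\sigma)-\cost_s(\sigma_{i,t})$ satisfy
\[
  \Delta_i(t)\ge-p_i\,\one[t<a]\quad\text{for all }i,
  \qquad\qquad
  \Delta_j(t)\ge(a+v)-(t+p_j+w).
\]
The intervals $I_i=[2F^\pi_i-2p_i,\,2F^\pi_i)$ are disjoint subsets of
$[0,\infty)$, and $I_j$ has length $2p_j$ and midpoint $2b-p_j$. Using the
second bound for $j$ and the first for all other boxes, we get
\[
  \sum_{i=1}^n\frac1{p_i}\int_{I_i}\Delta_i(t)\,dt
  \ \ge\ 2(a+v-2b-w)-a
  \ \ge\ \alg_s(\sigma)-4\cost_s(\pi).
\]
Now take expectations over $s$. Each $\Delta_i(t)$ has expectation at most
$\gamma$ and $I_i$ has length $2p_i$, so the left side has expectation at most
$2n\gamma$.
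\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We use relative errors to keep the sample size linear in $P$. Let
$\eta=\e/(30n)$ and draw $m=\lceil3nP\eta^{-2}\ln(2\cdot n!/\delta)\rceil$
samples. Let $f(\sigma)$ and $\hat f(\sigma)$ be the mean and the sample average
of $\cost_s(\sigma)-\mu_s\in[1,nP]$. The Chernoff
bound~\cite[Theorem~1.1]{DP09} states that the average of $m$ i.i.d.\ variables
in $[0,1]$ with mean $q$ lies outside $[(1-\eta)q,(1+\eta)q]$ with probability
at most $2\exp(-mq\eta^2/3)$. After dividing by $nP$ we have $q\ge1/(nP)$. So
with probability at least $1-\delta$, every order satisfies
$|\hat f(\sigma)-f(\sigma)|\le\eta f(\sigma)$. Assume that this holds.

Starting from any order, move to a neighbor $\sigma'$ as long as one has
$\hat f(\sigma')<(1-\eta)\hat f(\sigma)$. Since $\hat f\in[1,nP]$, this ends
after at most $\ln(nP)/\eta$ moves. Every neighbor $\sigma'$ of the final order
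$\sigma$ has
$f(\sigma')\ge\frac{(1-\eta)^2}{1+\eta}f(\sigma)\ge(1-3\eta)f(\sigma)$. As
$f(\sigma)\le\cost_\dist(\sigma)\le\alg(\sigma)<\infty$, it follows that
\[
  \cost_\dist(\sigma)-\cost_\dist(\sigma')=f(\sigma)-f(\sigma')
  \le3\eta\,\alg(\sigma).
\]
Lemma~\ref{lem:general} gives
$\alg(\sigma)\le4\,\opt+\frac{\e}{5}\alg(\sigma)$, and
$4/(1-\e/5)\le4+\e$ for $\e\le 1$.
\end{proof}

\begin{thebibliography}{MBMW05}

\bibitem[BHZ25]{BHZ25}
N.~Bansal, Z.~Huang, and Z.~Zhu.
Optimal 4-approximation for the correlated Pandora's problem.
arXiv:2509.17029, 2025.

\bibitem[CGMT23]{CGMT23}
S.~Chawla, E.~Gergatsouli, J.~McMahan, and C.~Tzamos.
Approximating Pandora's box with correlations.
In \emph{APPROX/RANDOM}, 2023. arXiv:2108.12976.

\bibitem[CGT$^+$20]{CGT20}
S.~Chawla, E.~Gergatsouli, Y.~Teng, C.~Tzamos, and R.~Zhang.
Pandora's box with correlations: Learning and approximation.
In \emph{FOCS}, 2020. arXiv:1911.01632.

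\bibitem[DP09]{DP09}
D.~Dubhashi and A.~Panconesi.
\emph{Concentration of Measure for the Analysis of Randomized Algorithms}.
Cambridge University Press, 2009.

\bibitem[FLT04]{FLT04}
U.~Feige, L.~Lov\'asz, and P.~Tetali.
Approximating min sum set cover.
\emph{Algorithmica}, 40(4):219--234, 2004.

\bibitem[GT22]{GT22}
E.~Gergatsouli and C.~Tzamos.
Online learning for min sum set cover and Pandora's box.
In \emph{ICML}, 2022. arXiv:2202.04870.

\bibitem[GT23]{GT23}
E.~Gergatsouli and C.~Tzamos.
Weitzman's rule for Pandora's box with correlations.
In \emph{NeurIPS}, 2023. arXiv:2301.13534.

\bibitem[HLW22]{HLW22}
L.~Hellerstein, T.~Lidbetter, and R.~T. Witter.
A local search algorithm for the min-sum submodular cover problem.
In \emph{ISAAC}, 2022. arXiv:2209.03054.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

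\bibitem[KMRS88]{KMRS88}
A.~R. Karlin, M.~S. Manasse, L.~Rudolph, and D.~D. Sleator.
Competitive snoopy caching.
\emph{Algorithmica}, 3:79--119, 1988.

\bibitem[MBMW05]{MBMW05}
K.~Munagala, S.~Babu, R.~Motwani, and J.~Widom.
The pipelined set cover problem.
In \emph{ICDT}, pages 83--98, 2005.

\bibitem[Wei79]{Wei79}
M.~L. Weitzman.
Optimal search for the best alternative.
\emph{Econometrica}, 47(3):641--654, 1979.

\end{thebibliography}

\end{document}
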